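# Steering Follow-the-Regularized-Leader Learners Without Observing Them or Knowing Their Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who knows the regularizers and current strategies of follow-the-regularized-leader (FTRL) learners can, in suitable games, steer them to any interior strategy profile. We ask what she can do if she knows only the payoffs and observes nothing. One fixed sequence of mixed strategies must then work for a whole compact family of regularizers, which we take to be continuous on the simplex and at least as convex as a positive multiple of the negative entropy. This is impossible against one learner. Against several, the interaction between the learners can replace the missing information.

We prove this for two classes of games, assuming in both that the controller can make the learners' game dominance solvable. The first consists of generic games with a fully mixed uniformly neutralizing strategy, in which $N\ge2$ learners have $n$ actions each and the controller has at least $n+1$. The second consists of nondegenerate connected network games with a matching-pennies interaction and a sufficiently strong controller. In both classes, one sequence brings all learners from known initial strategies arbitrarily close to any target, for every regularizer in the family. When the initial strategies are only known to lie in a compact interior set, we determine exactly which sets of learners can be steered. They are all proper subsets, except in networks that are zero-sum up to nonzero weights. There they are the independent sets, and the obstruction is Gromov's non-squeezing theorem.

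## I. Introduction

FTRL learners respond to accumulated payoffs in a predictable way, and another player can exploit this. Zhang, Du and Dong [1] cast this vulnerability as a controllability problem. One player, the controller, uses her mixed strategy as the input, and the strategies of continuous-time FTRL learners form the state. They characterize controllability for one learner and give two sufficient conditions for several.

The control that such results provide depends on the learners' regularizers, learning rates and initial strategies. A competitor is unlikely to know these. The payoffs of a pricing or routing game may be public while the algorithms are private and the mixed strategies are invisible. One may therefore hope that privacy is a defense.

For a single learner it is. The controller can only add a fixed vector to the learner's scores, and the effect of that vector depends on everything she does not know. With several learners, however, each one observes the others through its payoffs. We show that the controller can use them to measure and correct one another, without ever seeing the result.

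We make three contributions.

First, we strengthen the uniform-neutralization theorem of [1] from one known system to a possibly infinite-dimensional family of unknown ones (Theorem 1). We assume generic payoffs and a controller strategy that makes the learners' game dominance solvable. For binary learners, three controller actions then suffice, whatever the number of learners. A single open-loop control approximately reaches any mixed target for every regularizer in the family. If the initial strategies are also unknown, it does so for all learners but one, and this is optimal.

Second, we give an exact classification for nondegenerate network games with a competitive interaction and a strong controller (Theorem 2). In weighted zero-sum networks, precisely the independent sets can be steered from unknown initial strategies. In all other networks of this class, every proper subset can.

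Third, we reduce such questions to a condition on piecewise linear paths that does not mention regularizers (Proposition 4). When the scores are large, a change of leading action applies the same linear shear to the state for every regularizer. These shears generate a special linear or symplectic group. With this group the controller can evaluate a learner's unknown choice map and store the value in the other learners' scores. Iterating, she can apply any correction that depends continuously on the unknown regularizers.

## II. Related Works

### A. Steering Learners

Deng, Schneider and Sivan [2] reduce payoff maximization against a mean-based learner to a piecewise linear control problem that is independent of the learner's algorithm. Our routes are a multi-learner version of their paths. Their objective is an average payoff, which ignores bounded errors in the scores. A mixed target is determined by exactly those bounded terms.

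Other approaches to steering rely on observing the learners, whether to set payments [3], identify the dynamics [4], or learn a follower's payoffs [5]. The closest work is [1], whose model we keep and whose controller knows the regularizers and the initial state.

### B. Ensemble Control

Driving a family of systems with one input is the subject of ensemble control [6]. Agrachev, Baryshnikov and Sarychev [7] prove generic controllability of finite driftless ensembles. For continuous analytic driftless ensembles, they prove $L^1$-approximate controllability under an infinite-dimensional Lie span hypothesis. Our approximation is uniform, needs no analyticity, and follows from finitely many conditions on the payoffs.

We borrow Sussmann's construction of orbits [8]. We also use the principle, familiar from neural networks [9], that linear maps and one sigmoidal function suffice for approximation.

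### C. Geometry of Learning Dynamics

FTRL preserves volume in score space [10] and is Hamiltonian in zero-sum games and networks [11], [12]. Feng, Piliouras and Wang [13] use symplectic geometry, including non-squeezing, to obtain uncertainty inequalities for uncontrolled FTRL in two-player zero-sum games. Our two obstructions are direct applications of these ideas. The main work here is to prove that, in the games considered, there are no others.

## III. Notation

There are $N$ learners. Learner $i$ has $n_i\ge2$ actions and the controller has $m$. Let $\mathcal X=\prod_i\Delta_{n_i}$, with relative interior $\mathcal X^\circ$. Let $H_i\subset\mathbb R^{n_i}$ be the subspace of vectors with zero sum. Put $H=\bigoplus_iH_i$ and $d=\dim H$, and let $P$ be the orthogonal projection onto $H$.

A subscript $S\subseteq[N]$ selects the blocks in $S$. We identify a pure profile $s$ with a vertex of $\mathcal X$. A **root** of learner $j$ is a vector $e_b-e_a\in H_j$ with $a\ne b$.

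## IV. Preliminaries

### A. Continuous-Time FTRL

As in [1], the stacked payoff vector of the learners is $A(x)u$, where $u\in\Delta_m$ is the controller's strategy. The projected scores $z\in H$ obey

$$
\dot z=F(x,u):=PA(x)u,\qquad x_i=Q_i^h(z_i):=\arg\max_{x_i'\in\Delta_{n_i}}\{\langle x_i',z_i\rangle-h_i(x_i')\}. \tag{1}
$$

The map $F$ is multi-affine in $x$, and its block $F_i$ does not depend on $x_i$. Controls are piecewise constant. We write $h_i^*(z_i)$ for the optimal value in (1).

Learning rates are absorbed into $h_i$. Adding a linear function to $h_i$ does not change the dynamics of $x$, so we normalize $h_i$ to vanish at the vertices.

**Assumption 1.** A **family** $\mathcal H$ is a set of normalized profiles $h=(h_1,\dots,h_N)$ that is compact in the uniform norm. Each $h_i$ is continuous on $\Delta_{n_i}$ and smooth in its interior. For some $c>0$ common to the family, $h_i-c\sum_ax_a\log x_a$ is convex.

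For example, each learner may use any Tsallis regularizer $(1-\sum_ax_a^q)/(\eta(1-q))$ with $q\in[q_0,1]$ and $\eta\in[\eta_0,\eta_1]$, where $q_0,\eta_0>0$. The case $q=1$ is the entropy and gives the replicator dynamics. The Euclidean and log-barrier regularizers are excluded.

Under Assumption 1 the maximizer in (1) is interior, and $Q^h:H\to\mathcal X^\circ$ is a diffeomorphism with inverse $P\nabla h$ [1, Lemma 1]. Both maps are jointly continuous in $h$ and their argument. So are the flows of (1), by the uniform Lipschitz bound in Lemma 2 below.

### B. Classical Facts

A *root subgroup* of $SL(H)$ is a group $\{I+t\,v\ell^\top:t\in\mathbb R\}$, where $v,\ell\ne0$ and $\langle\ell,v\rangle=0$.

**Proposition 1** (McLaughlin [14]). *If $d\ge2$, an irreducible subgroup of $SL(H)$ generated by root subgroups is either $SL(H)$ or the group $Sp(H,\omega)$ of a symplectic form $\omega$.*

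**Proposition 2** (Gromov [15]). *In linear Darboux coordinates, no symplectomorphism maps a ball of radius $r$ into a cylinder $\{q_1^2+p_1^2<r'^2\}$ with $r'<r$.*

**Proposition 3** (Kakutani–Stone [16]). *Let $\mathcal H$ be a compact metric space. A closed subspace of $C(\mathcal H)$ that contains the constants, separates points and is closed under $f\mapsto\max(f,0)$ is all of $C(\mathcal H)$.*

## V. Problem Formulation

In the next two definitions, the control and its duration $T$ may depend on the family but not on its member.

**Definition 1 (Uniform Controllability).** A game is *uniformly controllable* if the following holds for every family $\mathcal H$, all continuous maps $x^0,x^1:\mathcal H\to\mathcal X^\circ$ and every $\varepsilon>0$. Some control takes $x(0)=x^0(h)$ to within $\varepsilon$ of $x^1(h)$ at time $T$, for all $h\in\mathcal H$.

Constant $x^0$ and $x^1$ describe known initial strategies and unknown algorithms. Nonconstant $x^1$ lets one public sequence of strategies send many separate groups of learners to different targets.

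**Definition 2 (Blind Steering).** A nonempty set $S\subseteq[N]$ is *blindly steerable* if the following holds for every family $\mathcal H$, every compact $K\subset\mathcal X^\circ$, every continuous $x^1:\mathcal H\to\mathcal X^\circ$ and every $\varepsilon>0$. Some control gives $|x_S(T)-x^1_S(h)|<\varepsilon$ for all $h\in\mathcal H$ and all $x(0)\in K$.

**Remark 1.** Both properties fail when $N=1$, because $z(T)-z(0)$ depends only on the control. For instance, two entropic learners with different rates that start at the uniform strategy cannot both be brought arbitrarily close to the same nonuniform interior target.

**Definition 3 (Forcing Strategy).** A strategy $u$ is *forcing*, with outcome $s$, if iterated elimination of strictly dominated actions in the learners' game with payoffs $F(\cdot,u)$ leaves only $s$. It is *reverse forcing* if this holds for $-F(\cdot,u)$.

A forcing strategy lets the controller approach one pure outcome. The difficulty lies in reaching mixed outcomes, and arbitrary ones.

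## VI. Main Results

### A. Two Classes of Games

Following [1], $u_0$ is *uniformly neutralizing* if $F(x,u_0)=0$ for all $x$.

**Theorem 1 (Games with a uniformly neutralizing strategy).** *Let $N\ge2$ and $m>\max_in_i$. Suppose that $2(n_i-1)\le d$ for every $i$, as is the case when all $n_i$ are equal. Fix $u_0\in\Delta_m^\circ$. In the linear space of games for which $u_0$ is uniformly neutralizing, there is a proper algebraic subset outside which the following holds. If the controller has a forcing strategy, then*

1. *the game is uniformly controllable, and*
2. *a nonempty set $S$ is blindly steerable if and only if $S\ne[N]$.*

The games with a forcing strategy form a nonempty open subset of this linear space. Once the target is reached, playing $u_0$ keeps the learners there.

A *network game* is one in which $F(x,u)=WPx+Bu$, where $W:H\to H$ has zero diagonal blocks. Learners $i$ and $j$ are adjacent if $W_{ij}$ or $W_{ji}$ is nonzero. We use three properties.

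- The game is **regular** if $W$ is invertible, the graph is connected, and $\langle\alpha,W\beta\rangle\ne0$ whenever $\alpha,\beta$ are roots of adjacent learners.
- It has a **competitive pair** if $\langle\alpha,W\beta\rangle\langle\beta,W\alpha\rangle<0$ for some roots $\alpha,\beta$, as in matching pennies.
- It is **conservative** if $\Lambda W$ is skew-symmetric for some $\Lambda=\mathrm{diag}(\lambda_iI_{H_i})$ with nonzero real $\lambda_i$. This includes all networks in which the learners play pairwise zero-sum games.

**Theorem 2 (Network games).** *Consider a regular network game with a competitive pair. Suppose that the controller has a forcing and a reverse forcing strategy, and that $0$ is interior to $F(s,\Delta_m)\subset H$ for every pure profile $s$. Then the game is uniformly controllable, and for nonempty $S$:*

1. *if the game is conservative, $S$ is blindly steerable if and only if it contains no two adjacent learners;*
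2. *otherwise, $S$ is blindly steerable if and only if $S\ne[N]$.*

The interior condition is the two-player criterion of [1] applied to the stacked payoffs at each pure profile. All hypotheses on the controller hold if $0$ is interior to $B\Delta_m$ and $W$ is small enough.

We begin with the negative statements, which need no hypothesis on the controller. For a conservative game with $W$ invertible, the formula

$$
\omega(Wv,v')=\langle\Lambda v,v'\rangle \tag{2}
$$

defines a symplectic form on $H$.

**Lemma 1.** *The set $[N]$ is never blindly steerable. In a conservative network game with $W$ invertible, neither is any set containing two adjacent learners.*

*Proof.* Fix one $h$, an interior target and a closed ball of initial scores. Since $F_i$ does not depend on $z_i$, every control preserves volume. The ball therefore cannot be mapped into an arbitrarily small neighborhood of the target.

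In the conservative case, (2) shows that (1) is Hamiltonian, with Hamiltonian $\sum_i\lambda_ih_i^*(z_i)$ plus a linear function depending on $u$. Two adjacent learners have roots with $\langle\alpha,W\beta\rangle\neq0$. The linear functions $\langle\alpha,z\rangle$ and $\langle\beta,z\rangle$ then have a nonzero Poisson bracket, so after rescaling they are the first pair of a system of linear Darboux coordinates. Steering both learners would map the ball into an arbitrarily thin cylinder over this pair, contrary to Proposition 2. ∎

### B. The Dynamics at Large Scores

Fix a family $\mathcal H$. All constants and limits below are uniform in $h\in\mathcal H$.

Consider one learner and drop its index. The *gap* of action $b$ is $\max_az_a-z_b$. Put $E_a(z)=h^*(z)-z_a$. Since $\nabla h^*=Q$, along any curve with $x=Q(z)$ we have

$$
\frac{d}{dt}E_a(z)=\sum_bx_b(\dot z_b-\dot z_a). \tag{3}
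$$

**Lemma 2.** *For every learner and every action $a$:*

- *(a) an action with gap $\gamma$ has probability $o(1/\gamma)$ as $\gamma\to\infty$;*
- *(b) $E_a\ge0$, and $E_a\to0$ as the gaps of all other actions tend to infinity;*
- *(c) $|Q(z')-Q(z)|\le Ce^{C|z'-z|}(1-Q_a(z))\,|z'-z|$;*
- *(d) if $\dot z_a-\dot z_b\ge\kappa>0$ for all $b\ne a$ and $t\ge t_0$, then $\int_{t_0}^\infty(1-x_a)\,dt\le E_a(z(t_0))/\kappa$.*

*Proof.* (a) Let $b$ have gap $\gamma$, and obtain $x'$ from $x$ by moving the mass of $b$ to a leading action. Optimality gives $\gamma x_b\le h(x')-h(x)$. Hence $x_b=O(1/\gamma)$, and equicontinuity of $\mathcal H$ makes the right side tend to zero.

(b) Testing $e_a$ in (1) gives $E_a\ge0$. If $a$ leads, then $E_a\le-h(x)$, which tends to $-h(e_a)=0$ by (a).

(c) Assumption 1 gives $0\preceq DQ\preceq c^{-1}(\mathrm{diag}(x)-xx^\top)$. Taking traces, $\|DQ\|\le2(1-x_a)/c$. Thus $\log(1-Q_a)$ is Lipschitz, and integration along the segment gives the bound.

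(d) Integrate (3) and use $E_a\ge0$. ∎

The **cell** $\mathcal C_s\subset H$ is the open simplicial cone on which each $s_i$ is the unique leading action. The $d$ roots $\alpha=e_b-e_{s_j}$ form a basis of $H$, and we call them the *roots at $s$*. Each defines a facet of the cell, called a **wall**, which lies in $\alpha^\perp$ and separates $\mathcal C_s$ from $\mathcal C_{s+\alpha}$. The normal speed $\nu=\langle\alpha,F(s,u)\rangle$ is the same on both sides of the wall, because $F_j$ does not depend on $x_j$.

**Definition 4 (Route).** A *route* is a control on a finite interval, together with a continuous path $\zeta$ that satisfies $\dot\zeta=F(s,u)$ in each cell $\mathcal C_s$. The path starts and ends in cells and lies outside the cells at only finitely many times. At each such time it crosses the relative interior of a wall with $\nu>0$, and the control is locally constant. The *holonomy* of the route is the ordered product, over its crossings, of

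$$
I+\nu^{-1}\big(F(s+\alpha,u)-F(s,u)\big)\alpha^\top. \tag{4}
$$

The factors (4) are the usual saltation matrices of a switched system, and they have determinant one. If the starting point of a route moves by a small vector $y$, the same control gives a route with the same holonomy $L$, and the endpoint moves by $Ly$.

**Lemma 3.** *Let a route go from $\zeta_0$ to $\zeta_1$ with holonomy $L$. Multiply all durations of its control by $R$. Under (1), this control takes $R\zeta_0+y$ to $R\zeta_1+Ly+o(1)$ as $R\to\infty$, uniformly for bounded $y$.*

*Proof.* Cut the route into finitely many short pieces with constant control, each either inside a cell or containing one crossing. Speeds are bounded, so we may take the pieces short enough that the following holds for the solution of (1). Throughout a piece, every action that does not lead somewhere on that piece of the route has gap at least a constant times $R$. By Lemma 2(a), these actions contribute $o(1)$ to the displacement. This settles the pieces inside a cell.

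Suppose the piece crosses the wall of $\alpha=e_b-e_a\in H_j$ and then continues for time $\tau$. Then

$$
\dot z=F(s,u)+x_{j,b}\big(F(s+\alpha,u)-F(s,u)\big)+o(1/R).
$$

The difference in parentheses has zero $j$th block, so $z_j$ moves linearly up to an error $o(1)$. By Lemma 2(b), $E_a(z_j)$ is $o(1)$ at the start. At the end it is

$$
z_{j,b}-z_{j,a}+o(1)=\nu R\tau+\langle\alpha,y\rangle+o(1).
$$

By (3), its derivative is $\nu x_{j,b}+o(1/R)$. Hence $\int x_{j,b}\,dt=R\tau+\langle\alpha,y\rangle/\nu+o(1)$, which gives (4). ∎

The next two lemmas move the learners out to large scores and back. The first refines the known extinction of dominated actions [17].

**Lemma 4.** *Let $u$ be forcing with outcome $s$, and put $v=F(s,u)$. Then $v\in\mathcal C_s$. Under the constant control $u$, the integral $\int_0^\infty|x-s|\,dt$ converges and $z(t)-tv$ tends to a continuous limit $\Omega(h,z(0))$, both uniformly for bounded $z(0)$.*

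*Proof.* Suppose the actions eliminated so far have probabilities tending uniformly to zero, and that $b$ is strictly dominated by a mixed strategy $q$ against the remaining profiles. Then $\langle q,z_i\rangle-z_{i,b}$ eventually grows at a uniformly positive rate. So $x_{i,b}\to0$ uniformly, by Lemma 2(a). By induction, $x\to s$ uniformly.

No eliminated action is a best response to $s$, so $v\in\mathcal C_s$. Lemma 2(d) therefore applies after a uniform time, and with Lemma 2(b) it shows that the tails of the integral tend uniformly to zero. Finally, $|\dot z-v|\le C|x-s|$. ∎

**Lemma 5.** *Let $u$ be reverse forcing with outcome $s$, and put $v=-F(s,u)\in\mathcal C_s$. Let $S\subseteq[N]$ be nonempty and let $z^1_S(h)$ be continuous. There is a continuous $\Omega':\mathcal H\to H_S$ with the following property. For every $\varepsilon>0$ there is $\eta>0$ such that, for all large $R$, playing $u$ for time $R$ from $Rv+y$ ends with $|z_S-z_S^1(h)|<\varepsilon$ whenever*

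$$
|y_S-\Omega'(h)|<\eta\quad\text{and}\quad E_{s_k}(y_k)<\eta\ \text{ for all }k\notin S.
$$

*Proof.* Freeze the learners outside $S$ at $s$ and reverse time. Let $\bar z_S(r)$, $r\ge0$, be the resulting solution from $z_S^1(h)$. The restricted game is still dominance solvable. By Lemma 4, $\bar z_S(r)-rv_S$ tends to a continuous limit $\Omega'(h)$, and

$$
\mu(r)=\sum_{i\in S}\big(1-Q_{i,s_i}(\bar z_i(r))\big)
$$

has a uniformly bounded integral.

Let $z(r)$ be the true state when time $r$ remains. Put

$$
e(r)=|z_S(r)-\bar z_S(r)|,\qquad J(r)=\int_r^R\sum_{k\notin S}(1-x_{k,s_k}).
$$

Decrease $r$ from $R$ for as long as $e\le1$ and $J\le1$. On this interval, Lemma 2(c) bounds $\int|x-s|$ by a constant. Each $z_k$ with $k\notin S$ therefore stays within a constant distance of $y_k+rv_k$. Lemma 2(c) and (d) then give $J\le C\eta$.

Lemma 2(c) also gives $|e'|\le C\mu e+C|J'|$, so $e\le C(e(R)+\eta)$ by Gronwall's inequality. Since $e(R)\le\eta+o(1)$, both bounds are below one for small $\eta$ and large $R$. They thus persist down to $r=0$. ∎

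### C. A Criterion That Does Not Involve the Regularizers

Let $G$ be $SL(H)$ or a symplectic group on $H$, with $d\geq 2$. A **squeeze** of $S$ is a collection of maps $L_\delta\in G$, $0<\delta<1$, such that $(L_\delta y)_S=\delta y_S$ for all $y$.

**Proposition 4.** *Suppose that:*

1. *the controller has a forcing and a reverse forcing strategy;*
2. *for any two points in cells and any $L\in G$, some route joins them with holonomy $L$;*
3. *for each learner $j$ there are $s$ and $u$ such that $F_j(s,u)=0$, the origin is interior to $F_j(s,\Delta_m)\subset H_j$, and the affine map $x_j\mapsto F((x_j,s_{-j}),u)$ is injective;*
4. *for each $j$, with this $s$, some squeeze of $\{j\}$ acts as a scalar $\sigma_\delta$ on the span $D_j$ of all differences $F((x_j,s_{-j}),u')-F(s,u')$, and $\sigma_\delta\to\infty$ as $\delta\to0$.*

*Then the game is uniformly controllable, and every nonempty set that has a squeeze is blindly steerable.*

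If $G=SL(H)$, every nonempty proper subset $S$ has a squeeze: multiply $H_S$ by $\delta$, and the other blocks by the positive scalar that makes the determinant one. Since $D_j$ has zero $j$th block, Condition 4 is then automatic for $N\ge2$.

*Proof.* *Step 1: Realizable maps.* Call a continuous map $\Psi:\mathcal H\times H\to H$ *realizable* if the following holds for all $\zeta_0,\zeta_1$ in cells, every bounded $Y\subset H$ and every $\varepsilon>0$. For all sufficiently large $R$, some control takes $R\zeta_0+y$ to within $\varepsilon$ of $R\zeta_1+\Psi(h,y)$, for all $h\in\mathcal H$ and $y\in Y$.

Realizable maps are closed under composition at fixed $h$ and under locally uniform limits. By Lemma 3 and Condition 2, every $L\in G$ is realizable. In particular the identity is realizable, so it suffices to check the definition for one pair $(\zeta_0,\zeta_1)$.

Let $\mathcal T$ be the set of continuous $\phi:\mathcal H\to H$ for which $y\mapsto y+\phi(h)$ is realizable. It is closed under sums and uniform limits. By conjugation it is also closed under $G$.

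Every linear map of $H$ is a finite sum of elements of $G$. Indeed, $-I$ is such a sum: for even $d$ it lies in $G$, and for odd $d$ the diagonal sign matrices in $G$ sum to zero. The finite sums therefore form a ring. This ring contains a rank-one map, namely a transvection minus $I$. It contains all rank-one maps, because $G$ is transitive on nonzero vectors and on nonzero covectors.

Consequently, $\mathcal T$ consists of all maps whose coordinates lie in some closed subspace $V\subseteq C(\mathcal H)$. Playing a strategy with $F(s,u')\ne0$ for unit time deep in $\mathcal C_s$ realizes a nonzero constant translation. So $V$ contains the constants.

*Step 2: Evaluating a choice map.* Fix $j$, and take $s,u$ from Condition 3. Put

$$
\Theta_{u'}(x_j)=F((x_j,s_{-j}),u')-F(s,u')\in D_j.
$$

Let $g\in H_j$ be a small positive multiple of the projection of $e_{s_j}$. Choose $u^\pm$ with $F_j(s,u^\pm)=\pm g$. Choose $\zeta$ with $\zeta_j=0$ and with $s_i$ strictly leading for every $i\ne j$. For small $\tau>0$, the points

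$$
\zeta_0=\zeta-\tau F(s,u^-),\qquad \zeta_1=\zeta+\tau F(s,u^+)
$$

lie in $\mathcal C_s$.

Starting from $R\zeta_0+y$, play $u^-$ for time $R\tau$, then $u$ for a fixed time $t$, then $u^+$ for time $R\tau$. For small $\tau$, every learner $i\neq j$ keeps gaps of order $R$, so replacing its strategy by $s_i$ changes the displacement by $o(1)$. Up to $o(1)$, the score $z_j$ therefore moves along a straight line to $y_j$, rests there, and returns along the same line.

By Lemma 2(b)–(d), the additional displacement during the two straight moves converges to

$$
\rho(h,y_j)=\sum_\pm\int_0^\infty\Theta_{u^\pm}\big(Q_j^h(y_j+rg)\big)\,dr\in D_j.
$$

This function is continuous and does not depend on $t$. Hence the map

$$
\Sigma_t(h,y)=y+tF(s,u)+t\,\Theta_u\big(Q_j^h(y_j)\big)+\rho(h,y_j)
$$

is realizable.

Now let $\phi\in\mathcal T$, take the squeeze from Condition 4, and set $t=\sigma_\delta$. Apply $L_\delta$, add $\phi$, apply $\Sigma_t$, subtract $\phi+tF(s,u)$, and apply $L_\delta^{-1}$. The result is

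$$
y\mapsto y+\Theta_u\big(Q_j^h(\delta y_j+\phi_j(h))\big)+\sigma_\delta^{-1}\rho\big(h,\delta y_j+\phi_j(h)\big).
$$

Letting $\delta\to0$ shows that $h\mapsto\Theta_u(Q_j^h(\phi_j(h)))$ belongs to $\mathcal T$. Since $\Theta_u$ is affine and injective, we conclude that

$$
\text{for every }\phi\in\mathcal T,\text{ all coordinates of }h\mapsto Q_j^h(\phi_j(h))\text{ lie in }V. \tag{5}
$$

*Step 3: All continuous corrections are realizable.* A normalized regularizer is determined by its choice map. So (5), applied to constant $\phi$, shows that $V$ separates points.

Let $f\in V$ and let $\alpha$ be a root of learner $j$. By (5), for all real $M$ and $r$ the function

$$
f_{M,r}(h)=\big\langle\alpha,\,Q_j^h\big(M(f(h)-r)\alpha\big)\big\rangle
$$

lies in $V$. It is bounded by one in absolute value. By Lemma 2(a), as $M\to\infty$ it tends to $\mathrm{sgn}(f(h)-r)$, uniformly where $|f(h)-r|$ is bounded away from zero. Therefore

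$$
\int_0^{\|f\|_\infty}\tfrac12(1+f_{M,r})\,dr\longrightarrow\max(f,0)
$$

uniformly. The integrals lie in $V$, because their integrands depend continuously on $r$ and $V$ is closed. Proposition 3 gives $V=C(\mathcal H)$. Thus $y\mapsto Ly+\phi(h)$ is realizable for every $L\in G$ and every continuous $\phi$.

*Step 4: The steering control.* Let $v$ and $\Omega$ come from Lemma 4. Let $v'$ and $\Omega'$ come from Lemma 5, with target scores $(P\nabla h(x^1(h)))_S$. The control has three stages.

- Play the forcing strategy for time $R$, reaching $Rv+\Omega(h,z(0))+o(1)$.
- Realize a map $Ly+\phi(h)$ from $\zeta_0=v$ to $\zeta_1=v'$.
- Play the reverse forcing strategy for time $R$.

For uniform controllability, take $S=[N]$, $L=I$ and

$$
\phi(h)=\Omega'(h)-\Omega\big(h,P\nabla h(x^0(h))\big).
$$

For blind steering of $S$, note that the values $\Omega(h,z(0))$ are bounded for $x(0)\in K$. Take a squeeze $L=L_\delta$, with $\phi_S=\Omega'$ and $\phi_k=Mv'_k$ for $k\notin S$. Choose $\delta$ small, then $M$ large, then $R$ large. By Lemma 2(b), the hypotheses of Lemma 5 hold.

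In both cases Lemma 5 gives the required accuracy in the scores, and hence in the strategies. ∎

To verify Condition 2 we use one algebraic observation. For a linear map $W:H\to H$ with zero diagonal blocks and a root $\alpha$, put

$$
T_\alpha(t)=I+t\,W\alpha\,\alpha^\top.
$$

**Lemma 6.** *Let $W$ be invertible and let $\mathcal A$ be a set of roots spanning $H$. Suppose that the relation $\langle\alpha,W\beta\rangle\ne0$ defines a strongly connected graph on $\mathcal A$. Then the groups $T_\alpha(\mathbb R)$, $\alpha\in\mathcal A$, generate $SL(H)$ or some $Sp(H,\omega')$. In the second case there are nonzero $\lambda_\alpha$ with $\omega'(W\alpha,\cdot)=\lambda_\alpha\langle\alpha,\cdot\rangle$, and hence*

$$
\lambda_\alpha\langle\alpha,W\beta\rangle=-\lambda_\beta\langle\beta,W\alpha\rangle. \tag{6}
$$

*Proof.* A nonzero invariant subspace contains a vector not orthogonal to some $\alpha\in\mathcal A$, so it contains $W\alpha$. By connectivity it contains every $W\beta$, and so it equals $H$. Now apply Proposition 1. Expanding $\omega'$ shows that a transvection $I+v\ell^\top$ preserves it exactly when $\omega'(v,\cdot)$ is proportional to $\langle\ell,\cdot\rangle$. ∎

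### D. The Uniformly Neutralized Case

*Proof of Theorem 1.* Write $u=u_0+w$ with $w\in U=\{w\in\mathbb R^m:\sum_kw_k=0\}$. The field is the linear function $F(x,w)$ of $w$. Positive rescaling of $w$ only rescales time, so we let $w$ range over all of $U$. Every route can be reversed, with inverse holonomy. If $w$ is forcing, then $-w$ is reverse forcing.

*Step 1: The generic conditions.* The linear maps $F_i(s_{-i},\cdot):U\to H_i$ are free parameters of the game. Fix a pure profile $s$. Since $\dim U>\dim H_j$, Cramer's rule gives a vector $w^j$ in the kernel of $F_j(s,\cdot)$ that is polynomial in this map and generically nonzero. Define $W^s:H\to H$ on the roots at $s$ by

$$
W^s\alpha=F(s+\alpha,w^j)-F(s,w^j)\qquad(\alpha\in H_j).
$$

We require, for every $s$:

- **(G1)** Each $F_j(s,\cdot)$ is onto $H_j$, and $w^j\ne0$.
- **(G2)** The functionals $\langle\alpha,F(s,\cdot)\rangle$, for $\alpha$ a root at $s$, are pairwise linearly independent.
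- **(G3)** $W^s$ is invertible, and $\langle\alpha,W^s\beta\rangle\ne0$ whenever $\alpha,\beta$ are roots at $s$ of different learners. Some vector in $F(s,U)$ has all coordinates nonzero in the basis $\{W^s\alpha\}$.
- **(G4)** If $d\ge3$, no nonzero numbers $\lambda_\alpha$ satisfy (6) for $W^s$ and all roots at $s$.

Each condition holds outside a proper algebraic set. For (G1) and (G2), this is because $F(s,\cdot)$ is an arbitrary linear map and $\dim U\ge2$.

Given $F(s,\cdot)$, the map $W^s$ is an arbitrary map with zero diagonal blocks. Indeed, for roots $\alpha$ not belonging to learner $i$, the profiles $(s+\alpha)_{-i}$ are distinct from each other and from $s_{-i}$. So all the entries in (G3) are generically nonzero.

For the rest of (G3), list the roots learner by learner, and let $\pi$ be the cyclic shift by $\max_i(n_i-1)\le d/2$ places. It sends every root to a root of another learner. The map that sends $\alpha$ to the dual basis vector of $\pi(\alpha)$ is invertible and has zero diagonal blocks. By (G2), it satisfies the coordinate condition.

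For (G4), join two roots when they belong to different learners. This graph contains a triangle if $N\ge3$, and a four-cycle if $N=2$ and $d\ge3$. Multiplying (6) around that cycle gives a nontrivial polynomial equation in the entries of $W^s$.

*Step 2: Moving within a cell.* For $\zeta$ in a cell, let $V(\zeta)$ be the span of all vectors $L^{-1}F(s',w)$, where $w\in U$ and $L$ is the holonomy of a route from $\zeta$ into a cell $\mathcal C_{s'}$.

Follow such a route, move briefly with $\pm w$, and then play the reversed control. This translates all points near $\zeta$ by a small multiple of $L^{-1}F(s',w)$, and it has holonomy $I$. Composing such moves, we join $\zeta$ to all nearby points of $\zeta+V(\zeta)$ with holonomy $I$. Two further properties follow from the definition:

- (i) $V(\zeta')\supseteq V(\zeta)$ for $\zeta'$ near $\zeta$;
- (ii) $V(\zeta')=LV(\zeta)$ if a route from $\zeta$ to $\zeta'$ has holonomy $L$.

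Choose $\zeta\in\mathcal C_s$ for which $V_0=V(\zeta)$ has the least possible dimension $r$ over all cells. Put $\Pi=(\zeta+V_0)\cap\mathcal C_s$. The set of $\zeta'\in\Pi$ with $V(\zeta')=V_0$ is relatively open by (ii). It is relatively closed by (i) and minimality. So it is all of $\Pi$.

The polyhedron $\overline\Pi$ has dimension $r$ and contains no line, so it has at least $r$ facets. Since $V_0\supseteq F(s,U)$, condition (G2) shows that no two roots at $s$ are proportional as functionals on $V_0$. The relative interior of each facet therefore lies in the relative interior of a wall, and different facets give different walls.

Let $\alpha\in H_j$ be the root of such a wall. Cross it from a nearby point of $\Pi$. The holonomy (4) fixes $F(s+\alpha,w^j)$, because this vector is orthogonal to $\alpha$. Hence $V_0$ contains $F(s+\alpha,w^j)$, and so it contains $W^s\alpha$.

Thus $V_0$ contains $r$ vectors of the basis $\{W^s\alpha\}$. By (G3), it also contains a vector with all coordinates nonzero in this basis. This forces $r=d$. Cells are connected, so any two points of a cell are joined by a route with holonomy $I$. By (G2) every wall can be crossed, so any two points in cells are joined by some route.

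*Step 3: The holonomy group.* Fix $s$ and a root $\alpha\in H_j$ at $s$. Cross its wall with a control $w$ of normal speed one, and return with the control $-(w-tw^j)$. By (4), the holonomy is $I+t\,W^s\alpha\,\alpha^\top$. Step 2 closes this route at any base point in $\mathcal C_s$ without changing the holonomy.

By Lemma 6, (G3) and (G4), these holonomies generate $SL(H)$. (For $d=2$ the two alternatives in Lemma 6 coincide.) Inserting a suitable closed route into any route gives Condition 2 of Proposition 4 with $G=SL(H)$.

Condition 3 holds with $u=u_0+\epsilon w^j$ for small $\epsilon>0$, by (G1) and the invertibility of $W^s$. Condition 4 is automatic. Proposition 4 and Lemma 1 complete the proof. ∎

### E. The Network Case

*Proof of Theorem 2.* By the interior condition, a route can move in any direction inside a cell. It can also cross any wall at any sufficiently small speed. A crossing with root $\pm\alpha$ and speed $\nu$ has holonomy $T_\alpha(1/\nu)$.

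Routes can no longer be reversed with inverse holonomy, since these parameters are always positive. The competitive pair will supply the inverses.

*Step 1: An identity.* Suppose that $tt'\langle\alpha,W\beta\rangle\langle\beta,W\alpha\rangle=-1$. Then

$$
H=\mathrm{span}(W\alpha,W\beta)\oplus(\alpha^\perp\cap\beta^\perp).
$$

The product $T_\beta(t')T_\alpha(t)$ fixes the second summand pointwise. On the first, it has determinant one and trace one. Therefore

$$
\big(T_\beta(t')T_\alpha(t)\big)^6=I. \tag{7}
$$

Replacing $t$ by $t+\tau$ in the rightmost factor turns this product into $T_\alpha(\tau)$.

*Step 2: The first reversible shear.* Take a competitive pair, labeled so that $p=\langle\alpha,W\beta\rangle<0$ and $q=\langle\beta,W\alpha\rangle>0$. Choose $s$ such that both are roots at $s$. Let $\Gamma$ be the semigroup of holonomies of closed routes at a point of $\mathcal C_s$.

For pure profiles $s',s''$, we have $F(s',u)=F(s'',u)+W(s'-s'')$. So $W(s'-s'')$ is interior to $F(s',\Delta_m)$. We can therefore make the four crossings

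$$
s\to s+\alpha\to s+\alpha+\beta\to s+\beta\to s
$$

with incoming velocities $-W\beta$, $W\alpha$, $W\beta$ and $-W\alpha$. Their normal speeds are $|p|,q,|p|,q$, and each can be varied slightly in both directions.

Go around this cycle three times and vary the first speed. By (7), $T_\alpha(\tau)\in\Gamma$ for all small $|\tau|$. Hence $T_\alpha(\mathbb R)\subset\Gamma$.

*Step 3: All shears.* Suppose that $T_\beta(\mathbb R)\subset\Gamma$ for some root $\beta$. Let $\gamma$ be a root of an adjacent learner such that $T_\gamma(t)\in\Gamma$ for all large $t$. By regularity, we can choose $t'$ so that (7) holds for $\gamma$ and $\beta$. Varying $t$ in one factor gives $T_\gamma(\mathbb R)\subset\Gamma$.

If $\gamma$ is a root at $s$, crossing its wall and returning gives $T_\gamma(t)\in\Gamma$ for all large $t$. Connectivity of the network thus gives $T_\gamma(\mathbb R)\subset\Gamma$ for every root at $s$.

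For any other root $\gamma$, cross one wall of $\mathcal C_s$ to reach a cell with a wall in $\gamma^\perp$. Cross that wall and return, and then go back to $\mathcal C_s$. The two outer factors of the holonomy can already be cancelled in $\Gamma$. So again $T_\gamma(t)\in\Gamma$ for large $t$, and hence for all $t$.

It follows that $\Gamma$ is the group generated by all the $T_\gamma(\mathbb R)$. It contains the holonomy of every route, so Condition 2 of Proposition 4 holds with $G=\Gamma$. Condition 3 follows from the interior condition and the invertibility of $W$.

*Step 4: Identifying the group.* Apply Lemma 6 to the set of all roots. In its symplectic alternative, linearity applied to $(e_a-e_b)+(e_b-e_c)=e_a-e_c$ shows that $\lambda_\alpha$ is constant on the roots of each learner. Equation (6) then says that the game is conservative. So for a nonconservative game $G=SL(H)$, and Proposition 4 and Lemma 1 prove the theorem.

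For a conservative game, every $T_\gamma(t)$ preserves the form $\omega$ in (2). By Lemma 6 and a comparison of dimensions, $G=Sp(H,\omega)$.

Let $S$ contain no two adjacent learners. By (2), the subspace $WH_S$ is isotropic, and its $\omega$-orthogonal is $\{y:y_S=0\}$. Choose an isotropic subspace $Z$ paired nondegenerately with $WH_S$, and let $Z_0$ be the $\omega$-orthogonal of $WH_S\oplus Z$. Define $L_\delta$ to be $\delta^{-1}$ on $WH_S$, $\delta$ on $Z$, and the identity on $Z_0$.

This map is symplectic. It is a squeeze of $S$, because $\{y:y_S=0\}=WH_S\oplus Z_0$. For $S=\{j\}$ it acts as $\delta^{-1}$ on $D_j=WH_j$, which gives Condition 4. Proposition 4 and Lemma 1 finish the proof. ∎

## VII. Examples

In these examples every learner has two actions. We write $z_i$ for its score difference and $\xi_i=x_{i,1}-x_{i,2}$.

### A. Matching Pennies with a Bonus

Let a controller with three actions choose $(w_1,w_2)$ in a triangle around the origin, with

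$$
\dot z_1=w_1+w_2\xi_2,\qquad \dot z_2=w_1-2w_2\xi_1.
$$

The origin is uniformly neutralizing, and $(w_1,0)$ is forcing for $w_1>0$. At each pure profile the two right-hand sides are independent functionals of $w$. Their kernel vectors have $w_2\ne0$, so both off-diagonal entries of $W^s$ are nonzero. Thus (G1)–(G4) hold.

Suppose both learners start at the uniform strategy and use unknown Tsallis parameters and learning rates from the ranges in Section IV. One sequence of controller strategies then brings them within any prescribed error of, say, $x_{1,1}=0.3$ and $x_{2,1}=0.8$.

### B. A Ring of Four Learners

Let $\dot z=W\xi+Bu$, where $B$ has the eight columns $\pm13e_i$ and

$$
W=\begin{bmatrix}0&1&0&1\\-1&0&1&0\\0&-1&0&1\\-\theta&0&-1&0\end{bmatrix},\qquad 0<\theta\le2.
$$

The game is regular and has a competitive pair. The bound $\|W\xi\|_1<13$ gives the interior condition. Since $\|W\xi\|_\infty<13/4$, the uniform mixture of the four positive columns is both forcing and reverse forcing.

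The game is conservative only for $\theta=1$. In that case the maximal blindly steerable sets are $\{1,3\}$ and $\{2,4\}$. For every other $\theta$ in the range, however close to one, any three learners can be blindly steered.

### C. Coordination Networks

The competitive pair cannot be dropped from Theorem 2. Suppose that all entries of $W$ are nonnegative, and take two initial states with $z'>z$ in every coordinate. The system is cooperative, so the order persists. Hence $\frac{d}{dt}(z'-z)=W(\xi'-\xi)\ge0$ under every control, and no learner is blindly steerable.

## VIII. Conclusion and Further Discussions

In the two classes of games studied here, keeping regularizers and learning rates private does not prevent steering. Keeping initial strategies private helps only through two conservation laws. Volume preservation forces the controller to leave one learner unsteered. In conservative networks, the symplectic form also prevents her from steering any two neighbors together.

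The results are approximate, and the proofs give no useful bound on the duration of the control. We do not know whether Theorem 1 holds without a forcing strategy. Weak controllers and general networks without a competitive pair also remain open.
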